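\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title[Optimal exact penalization for Bingham flows]{The optimal exact penalization of incompressibility for Bingham flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
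We ask for which norms the penalty $\sigma\|\Div\bu\|_X$ enforces the incompressibility of a steady Bingham flow with a finite parameter $\sigma$. On smooth domains the $L\log L$--norm does so, with an a priori parameter that is independent of the viscosity and of the Huber regularization and is valid for the unregularized model. In three dimensions this is optimal: a rearrangement invariant norm is exact for all smooth forces if and only if it dominates the $L\log L$--norm. To prove this we construct a Bingham flow with smooth, compactly supported velocity and force, all of whose pressures are logarithmically unbounded. For the $L^1$--penalization of Gonz\'alez-Andrade, L\'opez-Ord\'o\~nez and Merino we identify the least exact parameter, show that it can be infinite, give conditions under which it is finite, and prove that the error decays exponentially in $\sigma$, uniformly in the regularization.
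\end{abstract}
\maketitle

\section{Introduction}
The variational problem for a steady Bingham fluid contains a nondifferentiable yield term and the constraint $\Div\bu=0$. The yield term is commonly treated by duality methods \cite{Glowinski}, or replaced by a Huber regularization with a large parameter $\beta$ \cite{DlRG}. For the constraint, Gonz\'alez-Andrade, L\'opez-Ord\'o\~nez and Merino \cite{GLM} proposed adding $\sigma\|\Div\bu\|_{L^1}$ to the regularized energy. Their main theorem \cite[Th.~1]{GLM} asserts that, on a Lipschitz domain and for fixed $\beta$, the minimizer is divergence free once $\sigma$ exceeds some $\sigma_0$. It gives no a priori value of $\sigma_0$ and does not cover the Bingham model itself, which is the limit $\beta\to\infty$.

By a classical principle of optimization, a norm penalty is exact when its parameter dominates the dual norm of a Lagrange multiplier \cite{HM,Burke}. The question is therefore one about the pressure. The regularity theory for Bingham fluids (see \cite{FS,FK}) mostly concerns the velocity. For the pressure, estimates for the Stokes system such as those of Breit \cite{Breit} give a bound in BMO, and Bul\'{\i}\v{c}ek and Frehse \cite{BF} obtained BMO bounds for the stress in von Mises plasticity. We know of no earlier result deciding whether smooth data give a bounded Bingham pressure.

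In this paper we determine the weakest exact penalty. With the $L\log L$--norm of the divergence, the penalization is exact on $C^2$ domains for
\[
\sigma\geq C_\Omega\,(g+\|\ff\|_{L^n}),
\]
where $g$ is the yield stress and $\ff$ the force. This holds for every viscosity and every $\beta\in(0,\infty]$ (Theorem \ref{teo:apriori}). In three dimensions no weaker rearrangement invariant norm is exact for the Bingham model, even if only forces in $C_c^\infty$ are allowed (Theorem \ref{teo:optimal}).

We also correct and sharpen the statement for the $L^1$--norm. For finite $\beta$, the least exact parameter is half the oscillation of the pressure (Theorem \ref{teo:threshold}). On every nonconvex polygon it is infinite for some smooth force, so \cite[Th.~1]{GLM} needs further hypotheses. We prove it for smooth planar domains, and for small $\beta$ in any dimension, when $\ff\in L^q$ with $q>n$. On $C^2$ domains with $\ff\in L^n$, the $L^1$--penalization has an exponentially small error whether or not it is exact.

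The upper bounds follow quickly from convex duality and linear theory. The main work is the lower bound, Theorem \ref{teo:example}, which gives a smooth flow whose pressure is unbounded at the conical tip of a rigid zone. Pointed rigid zones are familiar from computations of the flow past a sphere \cite{Beris}. We start from an explicit axisymmetric solution of the equations of ideal plasticity with a core of radius $\eps$, whose pressure varies by a multiple of $\log(1/\eps)$. Explicit axisymmetric solutions are a classical subject (see, for instance, \cite{Annin}), and no novelty is claimed for this profile. We let the core shrink to a point and correct the equilibrium equations to infinite order.

Section 2 introduces the constrained problem and its pressures. Section 3 contains the exactness criterion, the a priori parameter and the results on the $L^1$--norm. The singular flow is built in Section 4, and optimality is deduced in Section 5. One technical lemma is proved in the Appendix.

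\subsection{Preliminaries}
Throughout, $\Omega\subset\mathbb{R}^n$, $n\ge2$, is a bounded connected Lipschitz domain and $V=\{\bv\in\mathbf{H}_0^1(\Omega):\Div\bv=0\}$. Matrices carry the Frobenius norm, $a\odot b=\frac12(a\otimes b+b\otimes a)$, and $\mathbb{L}^r$ is the space of symmetric matrix fields with entries in $L^r(\Omega)$. The symmetric gradient $\E\bv=\frac12(\nabla\bv+\nabla\bv^\top)$ satisfies
\begin{equation}\label{eq:korn}
2\|\E\bv\|_{L^2}^2=\|\nabla\bv\|_{L^2}^2+\|\Div\bv\|_{L^2}^2,\qquad\bv\in\mathbf{H}_0^1(\Omega).
\end{equation}

By $X$ we denote a rearrangement invariant Banach function space on $\Omega$, in the sense of \cite{BS}, with $L^2(\Omega)\hookrightarrow X$. Its associate norm is $\|q\|_{X'}=\sup\{\int_\Omega|qh|\,dx:\|h\|_X\le1\}$. By monotone convergence, bounded $h$ suffice in this supremum. If $h^*$ is the decreasing rearrangement of $|h|$, then \cite[Ch.~2]{BS}
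\begin{equation}\label{eq:holder}
\int_\Omega|qh|\,dx\le\int_0^{|\Omega|}q^*h^*\,d\tau\le\|q\|_{X'}\|h\|_X.
\end{equation}
The two main examples are $L^1$ and the space $L\log L$, normed by
\[
\|h\|_{L\log L}=\int_0^{|\Omega|}h^*(\tau)\log\frac{e|\Omega|}{\tau}\,d\tau.
\]

\section{The constrained problem and its pressures}
Let $\mu,g>0$ and $\ff\in\mathbf{H}^{-1}(\Omega)$. Put $\Psi_\infty(A)=g|A|$ and, for $0<\beta<\infty$,
\[
\Psi_\beta(A)=\begin{cases}g|A|-\frac{g^2}{2\beta}&\text{if }|A|\ge g/\beta,\\ \frac\beta2|A|^2&\text{if }|A|<g/\beta.\end{cases}
\]
For $\beta\in(0,\infty]$ we consider
\begin{equation}\label{B}
\min_{\bv\in V}\ J(\bv):=\mu\int_\Omega|\E\bv|^2\,dx+\int_\Omega\Psi_\beta(\E\bv)\,dx-\langle\ff,\bv\rangle.\tag{B}
\end{equation}
The functional $J$ is continuous and strongly convex on $\mathbf{H}_0^1(\Omega)$, so \eqref{B} has a unique solution $\bu$. By subdifferential calculus \cite{ET} and de Rham's theorem, $\bu\in V$ is this solution if and only if there are $\bl\in\mathbb{L}^\infty$ and $p\in L^2(\Omega)$ with
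\begin{equation}\label{eq:EL}
-\mu\Delta\bu+\nabla p=\ff+g\Div\bl,\qquad g\bl\in\partial\Psi_\beta(\E\bu)\ \text{ a.e. in }\Omega.
\end{equation}
We always have $|\bl|\le1$. Any such $p$ is called a \emph{pressure}, and $\mathcal{P}$ denotes the set of pressures; no mean value is prescribed. Equivalently, $p\in\mathcal{P}$ if and only if the functional $\bv\mapsto\int_\Omega p\Div\bv\,dx$ belongs to $\partial J(\bu)$.

For $\beta<\infty$ the pressure is unique up to a constant. For $\beta=\infty$ the inclusion in \eqref{eq:EL} means that $|\bl|\le1$ and that $\bl=\E\bu/|\E\bu|$ where $\E\bu\neq0$, so there may be many pressures.

\section{Exact penalization in a general norm}
For $\sigma>0$, let $\bu_\sigma$ be the unique solution of
\begin{equation}\label{EP}
\min_{\bv\in\mathbf{H}_0^1(\Omega)}\ J(\bv)+\sigma\|\Div\bv\|_X,\tag{EP}
\end{equation}
and define
\[
\sigma_X=\sigma_X(\ff,\beta):=\inf_{p\in\mathcal{P}}\|p\|_{X'}\in[0,\infty].
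\]
The first assertion below is the multiplier principle of \cite{HM,Burke} in the present setting.

\begin{teo}\label{teo:threshold}
The conditions $\Div\bu_\sigma=0$, $\bu_\sigma=\bu$ and $\sigma\ge\sigma_X$ are equivalent. Moreover,
\begin{equation}\label{eq:error}
2\mu\|\nabla(\bu_\sigma-\bu)\|_{L^2}\le\|p-q\|_{L^2}
\end{equation}
for all $p\in\mathcal{P}$ and $q\in L^2(\Omega)$ with $\|q\|_{X'}\le\sigma$. If $\beta<\infty$, then
\[
\sigma_{L^1}=\tfrac12\,(\operatorname{ess\,sup}p-\operatorname{ess\,inf}p).
\]
\end{teo}
\begin{proof}
The first two conditions are equivalent because the penalty vanishes on $V$. For $p\in\mathcal{P}\cap X'$ and $\bv\in\mathbf{H}_0^1(\Omega)$ we have
\[
J(\bv)\ge J(\bu)+\int_\Omega p\Div\bv\,dx\ge J(\bu)-\|p\|_{X'}\|\Div\bv\|_X.
\]
Hence $\bu$ solves \eqref{EP} if $\sigma\ge\sigma_X$. Conversely, let $\bu$ solve \eqref{EP}. The norm of $X$ is continuous on $L^2(\Omega)$, so the sum and chain rules give $p\in\mathcal{P}$ such that $-p$ is a subgradient of $\sigma\|\cdot\|_X$ at $0\in L^2(\Omega)$. This means that $\|p\|_{X'}\le\sigma$. The formula for $\sigma_{L^1}$ follows from $(L^1)'=L^\infty$.

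Put $\bw=\bu_\sigma-\bu$. Strong convexity gives
\begin{align*}
J(\bu_\sigma)&\ge J(\bu)+\int_\Omega p\Div\bw\,dx+\mu\|\E\bw\|_{L^2}^2,\\
J(\bu)&\ge J(\bu_\sigma)+\sigma\|\Div\bw\|_X+\mu\|\E\bw\|_{L^2}^2.
\end{align*}
Adding these inequalities and using \eqref{eq:korn} and \eqref{eq:holder}, we find
\[
2\mu\|\nabla\bw\|_{L^2}\|\Div\bw\|_{L^2}\le2\mu\|\E\bw\|_{L^2}^2\le\int_\Omega(q-p)\Div\bw\,dx.
\]
This proves \eqref{eq:error} if $\Div\bw\ne0$. Otherwise $\bw=0$.
\end{proof}

\begin{remark}
The value $|\Omega|^{-1/2}\|p\|_{L^2}$, with $p$ of mean zero, is suggested for $\sigma_0$ in \cite[Rem.~2]{GLM}. By Theorem \ref{teo:threshold} it is only a lower bound. If $\ff=\nabla q$ with $q\in W^{1,n}\setminus L^\infty$ and $\beta<\infty$, then $\bu=0$, $q\in\mathcal{P}$ and $\sigma_{L^1}=\infty$. The gap in the proof of \cite[Th.~1]{GLM} is that $\sigma$ is chosen in terms of $\|\Div\bu_\sigma\|_{L^2}/\|\Div\bu_\sigma\|_{L^1}$, which itself depends on $\sigma$. On a fixed finite element space this quotient is bounded.
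\end{remark}

\subsection{An a priori penalization parameter}
We use the BMO estimate for the Stokes system \cite[Th.~4.1]{Breit}: if $\partial\Omega$ is of class $C^2$, $\bv\in V$ and $-\Delta\bv+\nabla p=\Div\bF$, then
\begin{equation}\label{eq:BMO}
\|p\|_{\mathrm{BMO}(\Omega)}\le C\big(\|\bF\|_{\mathrm{BMO}(\Omega)}+\|\bF\|_{L^2}\big).
\end{equation}

\begin{teo}\label{teo:apriori}
Let $\partial\Omega$ be of class $C^2$. There is $C_\Omega$, depending only on $\Omega$, such that the following hold for all $\mu,g>0$, $\beta\in(0,\infty]$ and $\ff\in\mathbf{L}^n(\Omega)$, with $K=C_\Omega(g+\|\ff\|_{L^n})$.
\begin{enumerate}[(i)]
\item If $X=L\log L$, then $\bu_\sigma=\bu$ for every $\sigma\ge K$.
\item If $X=L^1$, then for every $\sigma>0$
\[
\|\nabla(\bu_\sigma-\bu)\|_{L^2}\le\frac{\sqrt{2e|\Omega|}}{2\mu}\,K\,e^{-\sigma/(2K)}.
\]
\end{enumerate}
\end{teo}
\begin{proof}
The Newtonian potential gives $\ff=\Div\bF_0$ with $\|\bF_0\|_{W^{1,n}}\le C\|\ff\|_{L^n}$. Since $W^{1,n}\hookrightarrow\mathrm{BMO}$ and $|\bl|\le1$, we may apply \eqref{eq:BMO} to $\mu\bu$ and $\bF=\bF_0+g\bl$. By the John--Nirenberg inequality, for suitable $C_\Omega$ every pressure of mean zero satisfies
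\[
|\{|p|>s\}|\le e|\Omega|\,e^{-s/K},\qquad s>0.
\]
Thus $p^*(\tau)\le K\log(e|\Omega|/\tau)$. The first inequality in \eqref{eq:holder} gives $\sigma_{L\log L}\le K$, which proves (i). For (ii), let $q$ be the truncation of $p$ at $\pm\sigma$. Then
\[
\|p-q\|_{L^2}^2\le\int_0^\infty2s\,e|\Omega|\,e^{-(s+\sigma)/K}\,ds=2e|\Omega|K^2e^{-\sigma/K},
\]
and \eqref{eq:error} applies.
\end{proof}

\subsection{The $L^1$--penalization for a fixed regularization}
Smoothness of the force does not make the $L^1$--penalization exact on Lipschitz domains. We show this with the classical dual singular function of a corner (cf.\ \cite{Grisvard}).

\begin{prop}\label{prop:corner}
On every nonconvex Lipschitz polygon $\Omega\subset\mathbb{R}^2$ there is $\ff\in\mathbf{C}_c^\infty(\Omega)$ with $\sigma_{L^1}(\ff,\beta)=\infty$ for all $\beta\in(0,\infty]$.
\end{prop}
\begin{proof}
Take polar coordinates $(r,\phi)$ at a reentrant corner, so that $\Omega_s=\Omega\cap B_s$ is the sector $\{r<s,\ |\phi|<\omega/2\}$ for small $s$, with $\pi<\omega<2\pi$. The function $\alpha\mapsto\sin\alpha\omega+\alpha\sin\omega$ is positive for small $\alpha>0$ and negative at $\pi/\omega$. Let $\alpha\in(0,\pi/\omega)$ be a zero. Then
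\[
\varphi=r^{1-\alpha}\Big(\cos\tfrac{(1+\alpha)\omega}{2}\,\cos\big((1-\alpha)\phi\big)-\cos\tfrac{(1-\alpha)\omega}{2}\,\cos\big((1+\alpha)\phi\big)\Big)
\]
is nonzero and biharmonic, and $\varphi=|\nabla\varphi|=0$ on both sides of the sector. Hence $\Delta\nabla^\perp\varphi=\nabla q$ with $q$ homogeneous of degree $-1-\alpha$. Let $\chi$ be a cutoff with small support, equal to $1$ near the corner, and put $\bw_1=\nabla^\perp(\chi\varphi)$. The field $\mathbf{k}=-\Delta\bw_1+\nabla(\chi q)$ is bounded and vanishes near the corner. Let $\bw_0\in V$ solve the Stokes problem with unit viscosity and force $\mathbf{k}$. Then $\bw=\bw_1-\bw_0\in\mathbf{W}^{1,1}$ is divergence free, and $\bw\neq0$ because $\bw_1\notin\mathbf{H}^1$. Choose $\ff\in\mathbf{C}_c^\infty(\Omega)$ with $\int_\Omega\ff\cdot\bw\,dx>g\|\E\bw\|_{L^1}$.

Suppose that some pressure is bounded. Then $-\mu\Delta\bu=\ff+\Div\mathbf{G}$ with $\mathbf{G}=g\bl-pI\in\mathbb{L}^\infty$. Comparing $\bu$ with its harmonic replacement in $\Omega_s$, and expanding the latter in a Fourier series, we get
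\[
\|\nabla\bu\|_{L^2(\Omega_{s/2})}\le2^{-\pi/\omega}\|\nabla\bu\|_{L^2(\Omega_s)}+Cs.
\]
As $\pi/\omega<1$, iteration gives $\|\nabla\bu\|_{L^2(\Omega_s)}\le Cs^{\pi/\omega}$. By Poincar\'e's inequality, $\|\bu\|_{L^1(\Omega_s)}\le Cs^{2+\pi/\omega}$. Put $\eta_s=1-\chi(\cdot/s)$. Since $\Div\bu=0$,
\begin{align*}
\int_\Omega\nabla\bu:\nabla(\eta_s\bw_1)\,dx&=\int_\Omega\bu\cdot\big(-\Delta(\eta_s\bw_1)+\nabla(\eta_s\chi q)\big)\,dx\\
&=\int_\Omega\bu\cdot\mathbf{k}\,dx+O(s^{\pi/\omega-\alpha})\ \longrightarrow\ \int_\Omega\nabla\bu:\nabla\bw_0\,dx
\end{align*}
as $s\to0$. Also $\eta_s\bw_0\to\bw_0$ in $\mathbf{H}^1$ and $\eta_s\bw\to\bw$ in $\mathbf{W}^{1,1}$. Testing the equation for $\bu$ with $\eta_s\bw$ and passing to the limit yields
\[
\int_\Omega\ff\cdot\bw\,dx=\int_\Omega\mathbf{G}:\nabla\bw\,dx=g\int_\Omega\bl:\E\bw\,dx\le g\|\E\bw\|_{L^1},
\]
a contradiction.
\end{proof}

The conclusion of \cite[Th.~1]{GLM} does hold in the following cases. In the plane we use the strategy of Kaplick\'y, M\'alek and Star\'a \cite{KMS}, a Meyers estimate for tangential derivatives. We give the argument because $\Psi_\beta$ is not of class $C^2$.

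\begin{prop}\label{prop:positive}
Let $\partial\Omega$ be smooth, $\ff\in\mathbf{L}^q(\Omega)$ with $n<q<\infty$, and $\beta<\infty$. If $n=2$, or if $\beta\le c\mu$ for a suitable $c=c(\Omega,q)>0$, then $\sigma_{L^1}<\infty$.
\end{prop}
\begin{proof}
We use the standard $W^{1,r}\times L^r$ and $W^{2,r}\times W^{1,r}$ estimates, $1<r<\infty$, for the Stokes problem on smooth domains \cite{AG}. Note that $\Psi_\beta'(A)$ is the projection of $\beta A$ onto the ball of radius $g$. So $\Psi'_\beta$ and $A\mapsto\beta A-\Psi'_\beta(A)$ are both $\beta$--Lipschitz.

Let $T\bv\in V$ solve the Stokes problem with viscosity $\mu$ and force $\ff+\Div\Psi_\beta'(\E\bv)$. For $\beta<2\mu$ the map $T$ is a contraction of $V$ with fixed point $\bu$, and $\mu\|T\bv\|_{W^{2,q}}\le C(\|\ff\|_{L^q}+\beta\|\bv\|_{W^{2,q}})$. For small $\beta/\mu$ the iterates of $0$ are bounded in $\mathbf{W}^{2,q}$. Then $\bu\in\mathbf{W}^{2,q}$ and $p\in W^{1,q}\subset L^\infty$.

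Now let $n=2$ and $S(A)=2\mu A+\Psi_\beta'(A)$. The map $G(A)=A-S(A)/(2\mu+\beta)$ has Lipschitz constant $\kappa=\beta/(2\mu+\beta)<1$. The orthogonal projection $\Pi$ of $\mathbb{L}^2$ onto $\E V$ is bounded on $\mathbb{L}^q$. By interpolation, $\kappa\|\Pi\|_{\mathbb{L}^r\to\mathbb{L}^r}<1$ for some $r\in(2,q]$. Consequently, for $\bv_1,\bv_2\in V\cap\mathbf{W}^{1,r}$ and $\pi\in L^r$ of mean zero,
\begin{equation}\label{eq:meyers}
\|\bv_1-\bv_2\|_{W^{1,r}}+\|\pi\|_{L^r}\le C\|\Div(S(\E\bv_1)-S(\E\bv_2)-\pi I)\|_{W^{-1,r}}.
\end{equation}
Indeed, writing the distribution on the right as $\Div\mathbf{G}$ with $\mathbf{G}\in\mathbb{L}^r$ of comparable norm, we have $\E(\bv_1-\bv_2)=\Pi\big(G(\E\bv_1)-G(\E\bv_2)+\mathbf{G}/(2\mu+\beta)\big)$. The inequalities of Korn and Ne\v{c}as then give \eqref{eq:meyers}.

Since $\bl$ is bounded, $\nabla\bu$ and $p$ lie in $L^r$. Write $\ff=\Div\bF_0$ with $\bF_0\in W^{1,r}$, so that $\Sigma=S(\E\bu)-pI+\bF_0$ is divergence free. Let $\chi\in C^\infty(\overline\Omega)$ vanish on $\partial\Omega$, and let $\phi_h$ be the area preserving flow of $\nabla^\perp\chi$. By Piola's identity, $(\Sigma\circ\phi_h)\operatorname{cof}\nabla\phi_h$ is divergence free and $\bu_h=(\nabla\phi_h)^{-1}\bu\circ\phi_h$ belongs to $V$. Moreover $\nabla\bu_h=(\nabla\bu)\circ\phi_h+O(h)$ and $\bF_0\circ\phi_h=\bF_0+O(h)$ in $L^r$. So the right side of \eqref{eq:meyers} is $O(h)$ for $\bv_1=\bu_h$, $\bv_2=\bu$, $\pi=p\circ\phi_h-p$. The derivatives of $\nabla\bu$ and $p$ along $\nabla^\perp\chi$ therefore belong to $L^r(\Omega)$.

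It follows that $\nabla\bu,p\in W^{1,r}_{\rm loc}(\Omega)$ and that $\partial_\tau\nabla\bu,\partial_\tau p\in L^r$ in a collar of $\partial\Omega$, where $\tau,\nu$ is the tangential and normal frame. Write $E=\E\bu$ and $S=S(E)$. Since $\Div\bu=0$, the components $(\partial_\nu E)_{\tau\tau}=-(\partial_\nu E)_{\nu\nu}$ are in $L^r$. By \eqref{eq:EL}, so is $(\partial_\nu S)_{\tau\nu}$. Strong monotonicity and $|\partial_\nu S|\le C|\partial_\nu E|$ give
\[
2\mu|\partial_\nu E|^2\le\partial_\nu S:\partial_\nu E\le C|\partial_\nu E|\big(|(\partial_\nu S)_{\tau\nu}|+|(\partial_\nu E)_{\tau\tau}|\big).
\]
Hence $E\in W^{1,r}(\Omega)$, and \eqref{eq:EL} gives $p\in W^{1,r}(\Omega)\subset L^\infty(\Omega)$.
\end{proof}

\section{A smooth Bingham flow with unbounded pressure}
\begin{teo}\label{teo:example}
Let $n=3$, $\beta=\infty$, $\mu,g>0$ and $x_0\in\Omega$. There is $\ff\in\mathbf{C}_c^\infty(\Omega)$ such that the solution of \eqref{B} belongs to $\mathbf{C}_c^\infty(\Omega)$ and every pressure satisfies
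\[
p(x)\ge\frac{g}{\sqrt2}\log\frac1{|x-x_0|}-C_p
\]
almost everywhere in a half ball centered at $x_0$, for some constant $C_p$.
\end{teo}

The proof occupies this section. The viscous term of a smooth velocity $\bU$ can be absorbed in the force. The task is thus to make $\Div\bl-\nabla P$ smooth, where $\bl=\E\bU/|\E\bU|$ in the yielded zone and $P$ is unbounded there.

Write $x=(y,z)\in\mathbb{R}^2\times\mathbb{R}$, identify $y$ with $(y,0)$, and put $\rho=|y|$, $e_\rho=y/\rho$ and $D=\rho^{-1}\partial_\rho$. For smooth functions $a_1,a_2,a_3$ of $(\rho^2,z)$, set
\[
[a_1,a_2,a_3]=a_1(3e_z\otimes e_z-I)+a_2(\rho^2e_z\otimes e_z-y\otimes y)+a_3\,y\odot e_z.
\]
The divergence of this tensor is $F_1\,y+F_2\,e_z$, where
\begin{equation}\label{eq:div}
\begin{aligned}
F_1&=-Da_1-(3+\rho\partial_\rho)a_2+\tfrac12\partial_za_3,\\
F_2&=\partial_z(2a_1+\rho^2a_2)+\tfrac12(2+\rho\partial_\rho)a_3.
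\end{aligned}
\end{equation}
A function $\psi$ of $(\rho^2,z)$ generates the divergence free field $\bU_\psi=-\psi_z\,y+(2\psi+\rho\psi_\rho)e_z$, and
\begin{equation}\label{eq:strain}
\E\bU_\psi=[\,\psi_z,\ D\psi_z,\ (4+\rho\partial_\rho)D\psi-\psi_{zz}\,].
\end{equation}
Away from the axis our fields will be close to
\[
\bl_*=\tfrac1{\sqrt2}(e_z\otimes e_z-e_\rho\otimes e_\rho),\qquad P_*=-\tfrac1{\sqrt2}\log\rho,
\]
which satisfy $\Div\bl_*=\nabla P_*$ for $\rho>0$.

\subsection{The flow near the axis}
For $s>0$ let
\[
\eps(s)=e^{-1/s},\qquad\delta(s)=e^{-1/\sqrt s},\qquad\Phi(s)=-\int_s^1\frac{d\tau}{\eps(\tau)}.
\]
Without an argument, $\eps$ means $\eps(z)$. We work in the horn $H=\{0<z<z_0,\ \rho<\delta(z)\}$, with
\[
R=\rho/\eps,\qquad\langle R\rangle=\sqrt{1+R^2},\qquad\ell=\sqrt{\rho^2+\eps^2}=\eps\langle R\rangle.
\]
Functions on $H$ are regarded as germs, that is, $z_0$ may be decreased. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and is supported in $[0,1)$.

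For $k\in\mathbb{Z}$, let $\A^k$ be the space of smooth functions $a$ of $(\rho^2,z)$ on $H$ such that
\[
|D^i\partial_z^ja|\le Cz^{-M}\ell^{k-2i}\qquad\text{for all }i,j\ge0,
\]
where $C$ and $M$ may depend on $a,i,j$. The following facts are immediate from the product and chain rules.
\begin{itemize}
\item $\A^k\A^m\subset\A^{k+m}$, $\A^{k+1}\subset\A^k$, $\ell^k\in\A^k$, $\rho^2\in\A^2$, $\eps\in\A^1$ and $\log\ell\in\A^0$.
\item $D$ maps $\eps^m\A^k$ into $\eps^m\A^{k-2}$, while $\partial_z$ and $\rho\partial_\rho$ preserve $\eps^m\A^k$.
\item If the values of $a\in\A^0$ lie in a compact set near which $F$ is smooth, then $F(a)\in\A^0$.
\item Cartesian derivatives of order $m$ of $a\in\A^k$ are $O(z^{-M}\ell^{k-m})$ for some $M$. Since $\ell\le2\delta(z)$, for $m<k$ they vanish faster than every power of $z$.
\end{itemize}
Let $\T^k$ be the space of tensors $[a_1,a_2,a_3]$ with $a_1\in\A^k$, $a_2\in\A^{k-2}$ and $a_3\in\A^{k-1}$. The Frobenius product maps $\T^k\times\T^m$ into $\A^{k+m}$.

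The profile of the core is $B(R)=2I_1(R)/R$, where $I_1$ is the modified Bessel function. It is a positive increasing smooth function of $R^2$ and solves $B''+3B'/R=B$. At infinity it has an expansion $B\sim c\,e^RR^{-3/2}(1+c_1R^{-1}+\cdots)$, which may be differentiated termwise.

Call a smooth function $\alpha$ of $R^2$ a \emph{symbol of order $m$} if $|(R^{-1}\partial_R)^i\alpha|\le C_i\langle R\rangle^{m-2i}$ for all $i$. Then $\alpha(\rho/\eps)\in\eps^{-m}\A^m$. The function $b=\log B(R)-\langle R\rangle$ differs from $-\frac32\log\langle R\rangle$ by a symbol of order $0$. Thus $b\in\A^0$, and $b$ is bounded above. Put
\[
\eta_0=\eps D\log B(R)=\ell^{-1}+\eps Db\in\A^{-1}.
\]
The equation for $B$ becomes
\begin{equation}\label{eq:bessel}
\rho^2\eta_0^2+\eps(4+\rho\partial_\rho)\eta_0=1.
\end{equation}
The leading part of the normalized strain will be
\[
N_0=\ell^{-1}[\eps,\eta_0,0]=\frac{3e_z\otimes e_z-I}{\langle R\rangle}+\frac{RB'(R)}{\langle R\rangle B(R)}\,(e_z\otimes e_z-e_\rho\otimes e_\rho).
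\]
Its norm is bounded, and its $zz$ component is bounded below by a positive constant. By the expansion of $B$,
\[
\bl_0:=N_0/|N_0|=\big[\alpha_1,\ \ell^{-2}(2^{-1/2}+\alpha_2),\ 0\big]
\]
with symbols $\alpha_1,\alpha_2$ of order $-1$. From \eqref{eq:div} we get $F_1(\bl_0)=-2^{-1/2}\ell^{-2}+\eps^{-2}\alpha_3$ with a symbol $\alpha_3$ of order $-3$. Define
\[
P_0=-2^{-1/2}\log\ell-\int_R^\infty s\,\alpha_3(s)\,ds.
\]
The integral is a symbol of order $-1$, and so is $(\bl_0)_{zz}-2^{-1/2}$. Also $\partial_z\log\ell=z^{-2}\eps^2\ell^{-2}$. Therefore
\begin{equation}\label{eq:leading}
P_0+2^{-1/2}\log\ell\in\eps\A^{-1},\qquad F_1(\bl_0)=DP_0,\qquad F_2(\bl_0)-\partial_zP_0\in\eps\A^{-1}.
\end{equation}

To remove the last residual we must invert three operators in the variable $\rho$. The proof of the next lemma is in the Appendix.

\begin{lema}\label{lem:ode}
Let $D^{-1}a=\int_0^\rho s\,a(s,z)\,ds$ and $Lq=\eps(4+\rho\partial_\rho)q+2\rho^2\eta_0q$.
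\begin{enumerate}[(i)]
\item $D^{-1}$ maps $\A^k$ into $\A^{k+2}$ for $k\ge-2$.
\item $2+\rho\partial_\rho$ maps $\A^k$ onto $\A^k$ for $k\ge-1$.
\item $L$ maps $\A^{k-1}$ onto $\A^k$ for $k\ge0$.
\end{enumerate}
\end{lema}

For $w\in\A^1$ we take the potential $\psi=e^v$, where
\begin{equation}\label{eq:ansatz}
v=\Phi(z+\ell)+b+w.
\end{equation}

\begin{lema}\label{lem:lin}
For small $z_0$ we have $\E\bU_\psi\ne0$ in $H$, and $\bl(w):=\E\bU_\psi/|\E\bU_\psi|$ belongs to $\bl_0+\eps\T^0$. If $h\in\A^k$ with $k\ge1$, then $\bl(w+h)-\bl(w)\in\eps\T^{k-1}$, and the third entry of this difference lies in
\[
\frac{\eps\,LDh}{\ell\,|N_0|}+\eps\A^{k-1}.
\]
\end{lema}
\begin{proof}
Let $\tilde\eps=\eps(z+\ell)=1/\Phi'(z+\ell)$. Since $\tilde\eps/\eps=\exp\big(\ell/(z(z+\ell))\big)$, we have $(\tilde\eps/\eps)^{\pm1}\in1+\A^1$. Using $\ell_z=z^{-2}\eps^2/\ell\in\eps\A^0$, we obtain
\begin{align*}
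\xi&:=\tilde\eps v_z=1+\ell_z+\tilde\eps\,\partial_z(b+w)\in1+\eps\A^0,\\
\eta&:=\tilde\eps Dv=\ell^{-1}+\tilde\eps D(b+w)\in\eta_0+\eps\A^{-1}.
\end{align*}
In particular $v_z\in\eps^{-1}\A^0$ and $Dv\in\eps^{-1}(\eta_0+\A^0)$. By \eqref{eq:strain}, the tensor $N(w)=\tilde\eps^2(\ell\psi)^{-1}\E\bU_\psi$ equals
\begin{equation}\label{eq:N}
\ell^{-1}\Big[\,\tilde\eps\xi,\ \ \xi\eta+\tilde\eps^2Dv_z,\ \ \rho^2\eta^2-\xi^2+\tilde\eps^2(4+\rho\partial_\rho)Dv-\tilde\eps^2v_{zz}\Big].
\end{equation}
The first two entries in the bracket lie in $\eps+\eps\A^1$ and $\eta_0+\eps\A^{-1}$. Modulo $\eps\A^0$, the third is $\rho^2\eta_0^2-1+\eps(4+\rho\partial_\rho)\eta_0$, which vanishes by \eqref{eq:bessel}. Hence $N(w)-N_0\in\eps\T^0$. So, for small $z_0$, $|N(w)|$ lies between two positive constants and $|N(w)|^{\pm1}\in\A^0$.

Replacing $w$ by $w+h$ adds $\tilde\eps h_z\in\eps\A^k$ to $\xi$ and $\tilde\eps Dh\in\eps\A^{k-2}$ to $\eta$. The first two entries in the bracket of \eqref{eq:N} change by elements of $\eps\A^k$ and $\eps\A^{k-2}$. Modulo $\eps\A^k$, the third changes by
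\[
2\rho^2\eta\,\tilde\eps Dh+\rho^2\tilde\eps^2(Dh)^2+\tilde\eps^2(4+\rho\partial_\rho)Dh.
\]
The quadratic term lies in $\eps^2\A^{2k-2}\subset\eps\A^k$, because $k\ge1$. Replacing $\eta,\tilde\eps$ by $\eta_0,\eps$ in the other two terms also costs an element of $\eps\A^k$, and leaves $\eps LDh$. Thus $N(w+h)-N(w)\in\eps\T^{k-1}$, with third entry in $\eps\ell^{-1}LDh+\eps\A^{k-1}$.

Finally we use the identity
\[
\frac{N'}{|N'|}-\frac N{|N|}=\frac{N'-N}{|N'|}+\frac{(N-N'):(N+N')}{|N||N'|(|N|+|N'|)}\,N.
\]
With $(N,N')=(N_0,N(w))$ it gives $\bl(w)-\bl_0\in\eps\T^0$. With $(N,N')=(N(w),N(w+h))$ it gives $\bl(w+h)-\bl(w)\in\eps\T^{k-1}$. In the second case the third entry of $N$ lies in $\eps\A^{-1}\subset\A^0$, so the last term contributes only $\eps\A^{k-1}$ to the third entry. Since $|N'|^{-1}-|N_0|^{-1}\in\eps\A^0\subset\A^1$, the stated formula follows.
\end{proof}

\begin{lema}\label{lem:core}
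There are $w\in\A^1$ and $P_H\in-2^{-1/2}\log\ell+\eps\A^{-1}$ such that $\Div\bl(w)-\nabla P_H$ and all its derivatives are $O(z^M)$ in $H$, for every $M$.
\end{lema}
\begin{proof}
For $w\in\A^1$ put
\[
P(w)=P_0+D^{-1}F_1(\bl(w)-\bl_0),\qquad\Res(w)=F_2(\bl(w))-\partial_zP(w).
\]
By \eqref{eq:leading}, $\Div\bl(w)-\nabla P(w)=\Res(w)e_z$. By \eqref{eq:div} and Lemma \ref{lem:ode}(i), for $m\ge0$ the operators $D^{-1}F_1$ and $F_2$ map $\eps\T^m$ into $\eps\A^m$ and $\eps\A^{m-1}$, respectively. So \eqref{eq:leading} and Lemma \ref{lem:lin} give $P(w)\in P_0+\eps\A^0$ and $\Res(w)\in\eps\A^{-1}$. For $h\in\A^k$, $k\ge1$, they also give
\begin{equation}\label{eq:increment}
\Res(w+h)-\Res(w)\in\frac\eps2\,(2+\rho\partial_\rho)\frac{LDh}{\ell|N_0|}+\eps\A^{k-1}\subset\eps\A^{k-2}.
\end{equation}

Start from $w_0=0$, and suppose that $\Res(w_{k-1})\in\eps\A^{k-2}$ for some $k\ge1$. By Lemma \ref{lem:ode} we can solve successively
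\[
(2+\rho\partial_\rho)a=-2\Res(w_{k-1})/\eps,\qquad Lq=\ell|N_0|a,\qquad h_k=D^{-1}q,
\]
with $a,q\in\A^{k-2}$ and $h_k\in\A^k$. By \eqref{eq:increment}, $w_k=w_{k-1}+h_k$ satisfies $\Res(w_k)\in\eps\A^{k-1}$.

We sum the corrections as in Borel's lemma. The functions $\chi(z/z_k)h_k$ satisfy the $\A^k$ bounds uniformly for small $z_k$, and $z^{-M}\ell\to0$ as $z\to0$. So we can choose $z_k\downarrow0$ such that
\[
|D^i\partial_z^j(\chi(z/z_k)h_k)|\le2^{-k}\ell^{k-1-2i}\qquad\text{for }i+j\le k.
\]
The locally finite sum $w=\sum_k\chi(z/z_k)h_k$ then satisfies $w-w_k\in\A^{k+1}$ for every $k\geq0$. By \eqref{eq:increment}, $\Res(w)\in\eps\A^{k-1}$ for every $k$. Take $P_H=P(w)$.
\end{proof}

\subsection{The flow near the tip of a rigid cone}
Let $t=z+\rho$. The yielded zone will be $\{t>0\}$, and the cone $\{t\le0\}$ will be rigid.

\begin{lema}\label{lem:tip}
In a small ball about the origin there are a smooth axisymmetric function $\psi$, a symmetric tensor $\bl$ with $|\bl|\le1$, and a function $P\in L^2$ with the following properties.
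\begin{enumerate}[(i)]
\item $\psi=0$ on $\{t\le0\}$. On $\{t>0\}$ we have $\E\bU_\psi\ne0$ and $\bl=\E\bU_\psi/|\E\bU_\psi|$.
\item $\bl$ and $P$ are smooth off the origin, and the distribution $\Div\bl-\nabla P$ is smooth in the whole ball.
\item $P\ge2^{-1/2}\log(1/|x|)-C$ for $z>0$.
\item Near each point of $\{t=0\}\setminus\{0\}$, we have $\psi=e^{\Phi(t)}$ for $t>0$ and $\bl=\bl_*$ for $t\le0$.
\end{enumerate}
\end{lema}
\begin{proof}
\emph{The yielded zone.} Take $w$ and $P_H$ from Lemma \ref{lem:core}, and $v$ from \eqref{eq:ansatz}. Let $\zeta=\chi(\rho/\delta(z))$ for $z>0$ and $\zeta=0$ for $z\le0$. On $\{t>0\}$ define
\[
\psi=\exp\big(\Phi(t)+\zeta\,(v-\Phi(t))\big),\qquad P=\zeta P_H+(1-\zeta)P_*.
\]
For $z>0$ and $\rho<\delta(z)/2$ these are the fields of Lemma \ref{lem:core}. Property (iii) holds because $\rho\le\ell\le|x|$.

Consider the remaining region $O=\{t>0\}\setminus\{z>0,\ \rho\le\delta(z)/4\}$. Call a function on $O$ \emph{moderate} if it and each of its derivatives is $O(\delta(t)^{-M})$ for some $M$. Call it \emph{negligible} if these are all $O(\delta(t)^M)$ for every $M$. The product of a moderate and a negligible function is negligible. In $O$ either $\rho\ge t/2$ or $\rho\ge\delta(t/2)/4=\delta(t)^{\sqrt2}/4$. Hence $1/\rho$ and $t$ are moderate, and $\eps(t)$ is negligible.

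In $O\cap H$ the quantities $\rho$, $\ell$, $\delta(z)$ and $\delta(t)$ are comparable. So $\zeta$ is moderate, and in $O\cap H$ the elements of $\A^k$ are moderate and those of $\eps\A^k$ are negligible. The functions $\log(\ell/\rho)=\frac12\log(1+\eps^2/\rho^2)$ and
\[
\Phi(z+\ell)-\Phi(t)=\frac{\eps^2}{\ell+\rho}\int_0^1\exp\Big(\frac1{t+\tau(\ell-\rho)}\Big)d\tau
\]
are negligible there too; for the second, note that the integrand is at most $1/\eps$. Consequently, in $O$ the function $P-P_*$ is negligible, and $\log\psi-\Phi(t)$ is moderate and bounded above.

It follows that $\eps(t)\nabla\psi/\psi-\nabla t$ and $\eps(t)^2\nabla^2\psi/\psi-\nabla t\otimes\nabla t$ are negligible. By \eqref{eq:strain}, up to a negligible tensor, $\eps(t)^2(\rho\psi)^{-1}\E\bU_\psi$ equals
\begin{equation}\label{eq:outer}
\Lambda_t:=t_\rho t_z\,(e_z\otimes e_z-e_\rho\otimes e_\rho)+(t_\rho^2-t_z^2)\,e_\rho\odot e_z.
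\end{equation}
Here $\Lambda_t=\sqrt2\,\bl_*$. So in a small ball $\E\bU_\psi\neq0$ on $O$, and $\bl:=\E\bU_\psi/|\E\bU_\psi|$ differs from $\bl_*$ by a negligible tensor. Since $\Div\bl_*=\nabla P_*$, the field $\Div\bl-\nabla P$ is negligible in $O$.

Together with Lemma \ref{lem:core}, this shows that $\Div\bl-\nabla P$ and all its derivatives are $O(t^M)$ on $\{t>0\}$, for every $M$. Its extension by zero is therefore smooth. The same is true of $\psi$. Indeed, $\log\psi\le\Phi(2t)+C\le-2te^{1/(4t)}+C$, whereas each derivative of $\log\psi$ is $O(e^{M/t})$ for some $M$.

\emph{The rigid cone.} In spherical coordinates $(r,\theta,\phi)$ the cone is $3\pi/4\le\theta\le\pi$. With $Q=e_\theta\otimes e_\theta-e_\phi\otimes e_\phi$, we have the orthogonal decomposition
\[
\sqrt2\,\bl_*=\tfrac12\cos2\theta\,(3e_r\otimes e_r-I)-2\sin2\theta\;e_r\odot e_\theta-\tfrac12\cos2\theta\;Q.
\]
The first two terms are smooth for $r>0$, because $\sin\theta\,e_\theta=\cos\theta\,e_r-e_z$. Let $\chi_1(\theta)\in[0,1]$ be smooth, equal to $0$ near $3\pi/4$ and to $1$ near $\pi$. Put $m(\theta)=2^{-3/2}\chi_1(\theta)\cos2\theta$, and define in the cone
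\[
\bl=\bl_*+mQ,\qquad P=P_*+\int_{3\pi/4}^\theta\big(m'(s)+2m(s)\cot s\big)\,ds.
\]
This multiplies the third term of the decomposition by $1-\chi_1$. So $|\bl|\le1$, and $\bl$ is smooth for $r>0$. Near $\theta=\pi$ we have $2m\cot\theta=2^{-1/2}(\cot\theta-\sin2\theta)$, so $P=-2^{-1/2}\log r+c_1\cos2\theta+c_2$ there. Thus $P$ is smooth for $r>0$ as well. Since $\Div(mQ)=r^{-1}(m'+2m\cot\theta)e_\theta$, we have $\Div\bl=\nabla P$ in the cone.

The two definitions match to infinite order on $\{t=0\}\setminus\{0\}$. Finally, $|P|\le C(1+|\log\rho|)$, so $\bl-PI\in L^2$. A point has zero $H^1$ capacity, hence the distributional divergence of $\bl-PI$ has no contribution from the origin.
\end{proof}

\subsection{Closing the flow}
\begin{proof}[Proof of Theorem \ref{teo:example}]
Choose a bounded connected open set of revolution $Y$, symmetric about the plane $z=1$, that coincides with $\{t>0\}$ near the origin. We require that $\partial Y$ meet the axis only at the two tips $0$ and $2e_z$, and be smooth elsewhere. Extend $t$ to an axisymmetric defining function near the smooth part of $\partial Y$, even about $z=1$, positive in $Y$ and with $\nabla t\ne0$.

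Near the origin use the fields of Lemma \ref{lem:tip}. Near $2e_z$ use the even reflection of $\psi$ and the negatives of the mirror images of $\bl$ and $P$; properties (i) and (ii) are preserved. By (iv), $\psi$ extends to a smooth axisymmetric function on $\mathbb{R}^3$ that vanishes outside $Y$ and equals $e^{\Phi(t)}$ in $Y$ near each smooth point of $\partial Y$.

Near such a point, \eqref{eq:strain} shows that $\eps(t)^2(\rho\psi)^{-1}\E\bU_\psi$ differs from the tensor $\Lambda_t$ in \eqref{eq:outer} by a term vanishing to infinite order on $\partial Y$. Moreover $|\Lambda_t|=|\nabla t|^2/\sqrt2>0$. Therefore $\E\bU_\psi/|\E\bU_\psi|$ is continued smoothly across $\partial Y$ by $\Lambda_t/|\Lambda_t|$, in agreement with (iv). It also follows that the zero set $Z$ of $\E\bU_\psi$ in $Y$ is compact.

We now remove $Z$. Let $\chi_2\in C_c^\infty(Y)$ equal $1$ near $Z$. The trace free symmetric matrices form a five dimensional space, in which the smooth image $\E\bU_\psi(Y)$ has measure zero. So there are arbitrarily small trace free symmetric matrices $A$ with $-A\notin\E\bU_\psi(Y)$. Put
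\[
\bU=\bU_\psi+\tfrac13\curl\big(\chi_2\,(Ax)\times x\big).
\]
In a fixed neighborhood of $Z$ we have $\E\bU=\E\bU_\psi+A\ne0$. On the rest of the support of $\chi_2$, $|\E\bU_\psi|$ has a positive lower bound. For small $A$ we thus have $\E\bU\ne0$ throughout $Y$.

Set $\bl=\E\bU/|\E\bU|$ in $Y$. With the continuations above, $\bl$ is defined near $\overline Y$, is smooth except at the tips, and satisfies $|\bl|\le1$. Multiply it by a cutoff with values in $[0,1]$ that equals $1$ near $\overline Y$. Multiply $P$ by a cutoff that equals $1$ near the two tips. Then $\bU$, $\bl$ and $P$ are compactly supported in $\mathbb{R}^3$, and $\bU$ and $\Div\bl-\nabla P$ are smooth. These properties survive a translation and a dilation of the variable $x$. We may therefore assume that the supports lie in $\Omega$ and that the first tip is $x_0$.

Define
\[
\ff=-\mu\Delta\bU-g(\Div\bl-\nabla P)\in\mathbf{C}_c^\infty(\Omega).
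\]
Then $(\bU,\bl,gP)$ satisfies \eqref{eq:EL} with $\beta=\infty$, so $\bU$ solves \eqref{B}. Any other multiplier agrees with $\bl$ in $Y$, since $\E\bU\ne0$ there. Hence every pressure differs from $gP$ by a constant on the connected set $Y$. Lemma \ref{lem:tip}(iii) completes the proof.
\end{proof}

\section{Optimality of the $L\log L$ penalization}
\begin{teo}\label{teo:optimal}
Let $\Omega\subset\mathbb{R}^3$ have a $C^2$ boundary, and fix $\mu,g>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item $X\hookrightarrow L\log L$.
\item There is $C$ such that $\sigma_X(\ff,\beta)\le C(g+\|\ff\|_{L^3})$ for all $\ff\in\mathbf{L}^3(\Omega)$ and $\beta\in(0,\infty]$.
\item $\liminf_{\beta\to\infty}\sigma_X(\ff,\beta)<\infty$ for every $\ff\in\mathbf{C}_c^\infty(\Omega)$.
\item For $\beta=\infty$ and every $\ff\in\mathbf{C}_c^\infty(\Omega)$, the solution of \eqref{EP} is divergence free for some $\sigma>0$.
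\end{enumerate}
\end{teo}
\begin{proof}
If (a) holds, then $\|\cdot\|_{X'}\le C\|\cdot\|_{(L\log L)'}$, so (b) follows from Theorem \ref{teo:apriori}. Clearly (b) implies (c).

Assume (c). By Theorem \ref{teo:threshold} there are $\sigma<\infty$ and $\beta_j\to\infty$ such that, for $\beta=\beta_j$,
\[
\min_VJ\le J(\bv)+\sigma\|\Div\bv\|_X\qquad\text{for all }\bv\in\mathbf{H}_0^1(\Omega).
\]
Since $0\le\Psi_\infty-\Psi_\beta\le g^2/(2\beta)$, the inequality persists for $\beta=\infty$. This gives (d).

Assume (d), and take the force of Theorem \ref{teo:example}. By Theorem \ref{teo:threshold} some pressure $p$ belongs to $X'$. Its lower bound on a half ball gives $p^*(\tau)\ge\frac g{3\sqrt2}\log\frac1\tau-C$ for small $\tau$. Hence $\log(e|\Omega|/\tau)\le C(1+|p|)^*(\tau)$ on $(0,|\Omega|)$. By \eqref{eq:holder},
\[
\|h\|_{L\log L}\le C\,\big\|1+|p|\big\|_{X'}\|h\|_X\qquad\text{for all }h\in X,
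\]
which is (a).
\end{proof}

\begin{remark}
For the force of Theorem \ref{teo:example}, the proof shows that the $L^1$--penalization of the Bingham problem is not exact for any $\sigma$, and that $\sigma_{L^1}(\ff,\beta)\to\infty$ as $\beta\to\infty$. Two cases of $L^1$--exactness with smooth data are not decided here: $n=2$ with $\beta=\infty$, and $n=3$ with a fixed large finite $\beta$. Both parts of Theorem \ref{teo:apriori} apply to them.
\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:ode}]
We write functions in the variables $(\rho,z)$. All the integrals below define smooth functions of $(\rho^2,z)$.

(i) We have $DD^{-1}a=a$, and $\partial_z$ commutes with $D^{-1}$. It remains to note that $D^{-1}\ell^k\le\ell^{k+2}$ for $k\ge-1$, and that $D^{-1}\ell^{-2}=\log(\ell/\eps)\le1/z$.

In (ii) and (iii) only surjectivity needs proof. For $0<\tau\le1$ let $\ell_\tau=\sqrt{\tau^2\rho^2+\eps^2}$, so that $\tau\ell\le\ell_\tau\le\ell$.

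(ii) The function $q=\int_0^1\tau\,a(\tau\rho,z)\,d\tau$ solves $(2+\rho\partial_\rho)q=a$, and
\[
D^i\partial_z^jq=\int_0^1\tau^{1+2i}(D^i\partial_z^ja)(\tau\rho,z)\,d\tau.
\]
For $k\ge-1$ we have $\tau^{1+2i}\ell_\tau^{k-2i}\le\ell^{k-2i}$. Hence $q\in\A^k$ if $a\in\A^k$.

(iii) Let $a\in\A^k$. The equation $Lq=a$ reads $(\rho\partial_\rho+m)q=a/\eps$, where $m=4+2RB'(R)/B(R)\in\eps^{-1}\A^1$. It is solved by
\[
q=\frac1\eps\int_0^1W(\tau)\,a(\tau\rho,z)\,d\tau,\qquad W(\tau)=\tau^3\frac{B(\tau R)^2}{B(R)^2}.
\]
Since $B(R)$ is comparable to $e^R\langle R\rangle^{-3/2}$, we have $W(\tau)\le Ce^{-2(1-\tau)R}$, and so
\begin{equation}\label{eq:kernel}
\int_0^1W\,d\tau\le C\langle R\rangle^{-1}=C\eps/\ell.
\end{equation}
We show that $q_{ij}=D^i\partial_z^jq$ is $O(z^{-M}\ell^{k-1-2i})$ by induction on $i+j$. As $D\rho\partial_\rho=(\rho\partial_\rho+2)D$, differentiation of the equation gives
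\[
(\rho\partial_\rho+m+2i)q_{ij}=G_{ij}.
\]
Here $G_{ij}$ consists of $D^i\partial_z^j(a/\eps)$ and of products of derivatives of $m$ with derivatives of $q$ of lower order. By the induction hypothesis, $|G_{ij}|\le C\eps^{-1}z^{-M}\ell^{k-2i}$. Since $q_{ij}$ is bounded at $\rho=0$,
\[
q_{ij}=\int_0^1W(\tau)\,\tau^{2i}G_{ij}(\tau\rho,z)\,d\tau.
\]
For $k\ge0$ we have $\tau^{2i}\ell_\tau^{k-2i}\le\ell^{k-2i}$. The required bound now follows from \eqref{eq:kernel}.
\end{proof}

\end{document}
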